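# How Much Width Defeats Guess & Check? A Sharp Threshold at Unbounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Guess & Check (G&C) trains a neural network by sampling weights from a prior until they fit the data. Alexander, Slutzky, Ran-Milo and Cohen proved that in matrix factorization, G&C becomes no better than chance as the width grows. Their theorem fixes the depth and the training tolerance, and its bound is informative only at widths exponential in the number of measurements. We prove, for Gaussian priors and activations including linear, tanh and sine, that width linear in the number of measurements suffices, for every tolerance. For tanh and sine with weight variance above one, the result is also uniform in depth. We then determine where this behavior ends. For $m\times m$ targets of bounded rank and deep tanh factorizations of width $m\ll k\le m^{1+o(1)}$, G&C jumps from chance level to full generalization at $\alpha_* k\log m$ Gaussian measurements. The constant $\alpha_*$ is explicit and depends on neither the depth nor the rank.

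## 1 Introduction

The *volume hypothesis* asserts that most weight settings which fit a training set also generalize (Chiang et al., 2023). It can be tested through *Guess and Check* (*G&C*), which returns a sample from a prior over weights, conditioned on the training loss being below a tolerance $\epsilon_{\rm train}$.

Alexander et al. (2025) studied G&C in matrix factorization. Their main negative result, Theorem 1 there, concerns anti-symmetric activations. As the width $k$ grows with everything else fixed, conditioning on the data ceases to change the probability of generalizing. For Gaussian priors the gain is $O(1/\sqrt k)$. Since gradient descent provably succeeds for linear factorizations of depth two (Soltanolkotabi et al., 2023), this separates the two methods.

The theorem does not locate the width at which G&C fails. Its bound divides by the prior probability of fitting the data. With $n$ independent measurements this probability has order $\epsilon_{\rm train}^{n/2}$, so the bound is vacuous until $k$ has order $\epsilon_{\rm train}^{-n}$. The constants also depend on the depth. A smaller tolerance or a larger depth might therefore restore generalization at any given width. The authors exclude the first possibility only for linear depth-two factorizations with a prior recentered at the ground truth. Their second theorem shows that the second possibility does occur, for normalized linear factorizations and rank-one targets.

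Our first contribution (Theorem 1) replaces the exponential width requirement by a linear one. For arbitrary $m\times m'$ measurement matrices and labels on the scale of the prior, G&C is at chance level once $k\gtrsim \ell^3(n+m')$, whatever the tolerance. Here $\ell$ is at most the depth. For tanh or sine with weight variance above one, $\ell=O(\log m')$ at every depth, and $\ell=1$ beyond logarithmic depth. We also bound the quantity studied by Alexander et al. by $O(1/k)$, uniformly in the tolerance and with a prefactor polynomial in the dimensions.

Our second contribution (Theorem 2) is a sharp threshold for deep tanh factorizations. With fewer than $\alpha_* k\log m$ Gaussian measurements, the generalization loss of G&C is that of an untrained network. With more, it is at most the training tolerance. In particular, the width requirement in Theorem 1 is optimal up to one logarithmic factor.

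### 1.1 Paper Organization

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results with proof sketches. Sections 5 and 6 give limitations and conclusions. Appendices A and B contain the full proofs, and Appendix C lists the standard facts they use.

## 2 Related Work

Chiang et al. (2023) and Peleg and Hein (2024) compared G&C with gradient descent experimentally and reached different conclusions. Pakman et al. (2026) found empirically that the gap narrows as the training set grows. Buzaglo et al. (2024) derived generalization bounds from the prior mass of a narrow teacher, and the positive half of Theorem 2 uses the same principle. Discontinuous learning curves go back at least to Györgyi (1990).

Hron et al. (2020) proved that posteriors of wide networks converge to Gaussian process posteriors. Quantitative Gaussian approximations were given by Trevisan (2023), Favaro et al. (2025), and Celli and Peccati (2025). The last work obtains the rate $1/k$ in total variation, which already improves the exponent of Alexander et al. when the depth, data and tolerance are fixed. The new content of Theorem 1(ii) is thus its uniformity. Bounds of that additive kind cannot give Theorem 1(i), where the conditioning event may be exponentially unlikely in $k$. Joint limits of depth, width and sample size were studied for linear networks by Hanin and Zlokapa (2023), and for shaped networks by Hanin and Jiang (2026).

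The chaotic phase of random networks was described by Poole et al. (2016), and Mingard et al. (2023) related it to a loss of simplicity bias. Joudaki et al. (2022) obtained depth-independent Gram matrix bounds under batch normalization, assuming geometric ergodicity. We need neither normalization nor an ergodicity assumption.

Several ideas in the proofs are borrowed. The Hermite description of a layer follows Daniely et al. (2016). The smallest eigenvalue estimates adapt the small-ball method (Koltchinskii and Mendelson, 2015; Mourtada, 2022). The exponent $\theta$ in Theorem 2 is a tail index of the kind found by Kesten (1973). Passing a target of higher rank through a single coordinate is related to the bottleneck rank of Jacot (2023).

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The principal submatrix of $K$ on an index set $S$ is $K[S]$. The letter $g$ denotes a standard Gaussian variable or vector. Unless stated otherwise, $C,c>0$ depend only on the activation $\sigma$ and the variance $\nu$ below, and may change between occurrences.

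### 3.2 Low Rank Matrix Sensing

A ground truth $W^*\in\mathbb R^{m\times m'}$ is observed through $y_i=\langle A_i,W^*\rangle$, $i=1,\dots,n$, where $n<mm'$. Let $\Pi$ be the orthogonal projection onto the span of the $A_i$. Let $\Pi^\perp$ be the complementary projection and $N'$ its rank. The losses are
$$
\mathcal L_{\rm train}(W)=\frac1n\sum_{i=1}^n(\langle A_i,W\rangle-y_i)^2,\qquad
\mathcal L_{\rm gen}(W)=\frac{\|\Pi^\perp(W-W^*)\|_F^2}{N'}.
$$

### 3.3 Matrix Factorization

A factorization of width $k$ and depth $d\ge2$ is
$$W=W_d\,\sigma(W_{d-1}\cdots\sigma(W_1)\cdots),$$
where $W_1$ is $k\times m'$, $W_d$ is $m\times k$, the other factors are $k\times k$, and $\sigma$ acts entrywise.

### 3.4 Guess & Check

Under the prior $\mathbb P$, all weights are independent centered Gaussians, with variance $\nu/m'$ in $W_1$ and $\nu/k$ elsewhere. This is the Gaussian prior in Theorem 1 of Alexander et al. G&C returns a sample from the posterior $\mathbb P(\cdot\mid F)$, where
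$$F=\{W:\mathcal L_{\rm train}(W)<\epsilon_{\rm train}\}.$$
We allow $\epsilon_{\rm train}=\infty$, in which case the posterior is the prior.

## 4 Theoretical Analysis

### 4.1 Activations and Chance Level

Define
$$V(q)=\nu\,\mathbb E\,\sigma(\sqrt q g)^2,\qquad q_1=\nu/m',\qquad q_{t+1}=V(q_t).$$

**Definition 1.** An activation $\sigma$ is *saturating* if:

1. it is odd and $C^2$, both $\sigma$ and $\sigma''$ are bounded, and $|\sigma'|\le\sigma'(0)=1$;
2. $0\le qV'(q)<V(q)$ for all $q>0$;
3. for every $B$ there are $C_B,c_B>0$ such that $\Pr(|\sigma'(\sqrt q g)|\le\delta)\le C_B\delta^{c_B}$ for all $q\le B$ and $\delta>0$.

The pair $(\sigma,\nu)$ is *chaotic* if $\sigma$ is saturating and $\nu>1$.

Tanh is saturating. Condition 2 follows from concavity on $[0,\infty)$, and condition 3 from $\sigma'(x)\ge e^{-2|x|}$. Sine is saturating because $V(q)=\nu(1-e^{-2q})/2$ and cosine has simple, evenly spaced zeros away from the origin.

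In the chaotic case $V(q)/q$ decreases from $\nu$ to $0$. So $V$ has a unique positive fixed point $q_*$, with $0\le V'(q_*)<1$. The sequence $q_t$ reaches a fixed neighborhood of $q_*$ in $O(\log 2m')$ steps and then converges geometrically.

We use three further quantities:
$$
L_{\rm ch}=q_d+\mathcal L_{\rm gen}(0),\qquad
Y=\frac{\|\Pi W^*\|_F^2}{q_d},\qquad
\ell=\begin{cases}1&\text{if chaotic and }d\ge C_0\log 2m',\\ d&\text{otherwise.}\end{cases}
$$
Here $C_0=C_0(\sigma,\nu)$ is a sufficiently large constant. The *chance level* $L_{\rm ch}$ is the expected generalization loss of a matrix with independent $\mathcal N(0,q_d)$ entries. The quantity $Y$ measures the size of the labels. For Gaussian measurements its mean is $n\|W^*\|_F^2/(q_dmm')$, which is $O(n)$ when the entries of $W^*$ are on the scale of the prior.

### 4.2 Linear Width: No Better Than Chance

**Theorem 1.** *Let $\sigma$ be linear or saturating. The following hold for every depth $d\ge2$, every ground truth, all measurement matrices, and every $\epsilon_{\rm train}\in(0,\infty]$.*

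*(i) Suppose $n+Y\le mm'/2$. If $\eta\in(0,1)$ and $k\ge C\ell^3(m'+n+Y)/\eta^2$, then*
$$
\mathbb P\Big(\Big|\frac{\mathcal L_{\rm gen}(W)}{L_{\rm ch}}-1\Big|>\eta\ \Big|\ F\Big)\le e^{-ck\eta^2/\ell^2}+Ce^{-c\eta^2mm'}.
$$

*(ii) For every width and every $\epsilon_{\rm gen}>0$,*
$$
\big|\mathbb P(\mathcal L_{\rm gen}<\epsilon_{\rm gen}\mid F)-\mathbb P(\mathcal L_{\rm gen}<\epsilon_{\rm gen})\big|\le\frac{C\ell^3m'(mm'+Y)^2}{k}.
$$

*Proof sketch (full proof in Appendix A).* Given the hidden layers, the rows of $W$ are Gaussian with a random covariance $K_d$. Conditioning on $F$ can favor a particular $K_d$ by roughly $\lambda_{\min}(K_d/q_d)^{-n/2}$ at most, however small the tolerance. So we need concentration of $K_d$ and negative moments of order proportional to $k$. In the chaotic case a layer enlarges a small least eigenvalue, and contracts a well-conditioned covariance toward $q_*I$. A Lyapunov function combining these effects gives both estimates at every depth. ∎

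**Remark.** Uniformity in the tolerance is false for some activations covered by Alexander et al., so a restriction on $\sigma$ is necessary. Take $\sigma(x)=\max(-1,\min(x,1))$, $d=2$, and a rank-$r$ target $W^*=PQ^\top$ with $|Q_{ij}|<1/2$. Let $k>r$, and let there be $n>D:=r(m+m')+m$ Gaussian measurements.

Consider the following event. The first $r$ rows of $W_1$ are within $a$ of $Q^\top$, and all other entries of $W_1$ exceed $1$. The first $r$ columns of $W_2$ are within $a$ of $P$, and its other columns sum to within $a$ of zero. This event has probability $\Omega(a^D)$ and implies $\|W-W^*\|_F=O(a)$. Hence $\mathbb P(F)=\Omega(\epsilon_{\rm train}^{D/2})$.

A fixed matrix at distance at least $\eta$ from $W^*$ fits with probability $O(\epsilon_{\rm train}^{n/2})$ over the measurements. By Markov's inequality, the posterior concentrates at $W^*$ in probability as $\epsilon_{\rm train}\to0$, at every such width. Under the prior, by symmetry, $\mathcal L_{\rm gen}(W)<\mathcal L_{\rm gen}(0)$ has probability at most $1/2$.

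### 4.3 Increasing Data: A Sharp Threshold

Let $\sigma=\tanh$ and $\nu>1$. Define
$$
\beta=\nu\big(\mathbb E\,\sigma'(\sqrt{q_*}g)\big)^2=\frac{(\nu-q_*)^2}{\nu},\qquad
h(x)=\frac{x-1-\log x}{2},\qquad
\theta=\min_{x>1/\beta}\frac{h(x)}{\log(\beta x)}.
$$
The number $\beta$ is the fraction of the variance of $\sigma(\sqrt{q_*}g)$ carried by its linear Hermite component. So $0<\beta<1$ and $\theta>0$. Given $s>0$, define
$$
\Psi(\epsilon)=\sup_{t\ge0}\Big[\frac12\log(1+2tq_*)+\frac{ts^2}{1+2tq_*}-t\epsilon\Big].
$$
This is positive for $0<\epsilon<q_*+s^2$.

**Theorem 2.** *Let $\sigma=\tanh$ and $\nu>1$. There is $C_1=C_1(\nu)$ for which the following holds. Let $m=m'\to\infty$, with*
$$k/m\to\infty,\qquad k\le m^{1+o(1)},\qquad d\ge C_1\log m,\qquad \frac{n}{k\log m}\to\alpha\in(0,\infty).$$
*Suppose $W^*$ has bounded rank, its columns have norm $O(\sqrt m)$, and $\|W^*\|_F/m\to s>0$. Let the $A_i$ have independent $\mathcal N(0,m^{-2})$ entries. Fix $\epsilon_{\rm train}\in(0,q_*+s^2)$ and set*
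$$\alpha_*=\theta/\Psi(\epsilon_{\rm train}).$$
*Then, in probability over the measurements and the output $W$ of G&C:*

*(i) if $\alpha<\alpha_*$, then $\mathcal L_{\rm gen}(W)$ tends to the chance level $q_*+s^2$;*

*(ii) if $\alpha>\alpha_*$, then $\mathcal L_{\rm gen}(W)\le\epsilon_{\rm train}+o(1)$.*

The theorem places no upper bound on the depth.

*Proof sketch (full proof in Appendix B).* To depart from chance behavior, the hidden covariance must develop an eigenvalue of size $m^{1-o(1)}$. A typical layer multiplies a large delocalized eigenvalue by $\beta$. A layer multiplies it by $\beta x$ with probability about $e^{-kh(x)}$. The most likely route therefore has probability $m^{-(\theta+o(1))k}$. One amplified direction can encode a quantized description of every column of $W^*$, and three more layers decode it at negligible cost. So any departure from chance has the same exponential cost as accurate recovery. The threshold compares this cost with the probability $e^{-n\Psi}$ of fitting the data by accident. ∎

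## 5 Limitations

Our results assume Gaussian priors and odd activations. The qualitative part of the theorem of Alexander et al. covers more priors and more activations. The factor $\ell^3$ and the prefactor in Theorem 1(ii) are not claimed to be optimal. Theorem 2 requires Gaussian measurements and $m\ll k\le m^{1+o(1)}$, and gives no convergence rate. We prove nothing new about gradient descent and report no experiments.

## 6 Conclusion

G&C is already at chance level when the width is a large constant multiple of the amount of data. For the activations considered here, no training tolerance changes this, and in the chaotic phase no depth does. For deep tanh factorizations in the regime of Theorem 2, the volume hypothesis fails below $\alpha_*k\log m$ measurements and holds above it. Finding the threshold at polynomially larger widths remains open.

## Appendix A. Proof of Theorem 1

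Section A.1 analyzes one layer, Section A.2 iterates the estimates, and Section A.3 passes to the posterior. Facts F1–F5 are stated in Appendix C.

Set $Z_1=W_1$ and $Z_{t+1}=W_{t+1}\sigma(Z_t)$, so that $Z_d=W$. Set
$$X_t=\sqrt{\nu/k}\,\sigma(Z_t),\qquad K_1=q_1I,\qquad K_{t+1}=X_t^\top X_t.$$
Given the earlier layers, the rows of $Z_t$ are independent $\mathcal N(0,K_t)$ vectors. Thus $(K_t)$ is a Markov chain whose step from $K$ is
$$K^+=\frac\nu k\sum_{i=1}^k\sigma(z_i)\sigma(z_i)^\top,\qquad z_i\sim\mathcal N(0,K).$$
Write $\Phi(K)=\mathbb EK^+$.

For $K\succ0$, let $\lambda$ be its least eigenvalue, $\kappa_j$ its diagonal entries, $R$ its correlation matrix, and $b=\|R-I\|$. These symbols inherit the decorations $t$ and $+$. For saturating $\sigma$, all diagonal entries of the chain and all $q_t$ are at most $B=\nu\max(1,\sup\sigma^2)$. In that case we assume the same bound for $K$ and $q$ below. We assume $k\ge Cm'$ throughout, since the theorem is otherwise empty or trivial.

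### A.1 The Effect of One Layer

**Lemma 1.** *Let $a=\max_j|\log(\kappa_j/q)|$ and $a^+=\max_j|\log(\kappa_j^+/V(q))|$. For $0<u\le1/2$, except with probability $e^{Cm'-cku^2}$,*
$$\max_j|\kappa_j^+/V(\kappa_j)-1|\le u,\qquad a^+\le\gamma a+2u,\qquad b^+\le\gamma b+4u(1+b).$$
*One may always take $\gamma=1$. If $\sigma$ is saturating and $\lambda,q\ge\lambda_1>0$, one may take $\gamma=\gamma(\lambda_1)<1$.*

*Proof.* Let $\hat\sigma_l(\kappa)$ be the Hermite coefficients of $\sigma(\sqrt\kappa\,\cdot)$, scaled so that their squares sum to one. Only odd $l$ occur. With $D_l=\operatorname{diag}(\hat\sigma_l(\kappa_j))$, the correlation matrix of $\Phi(K)$ is
$$\bar R=\sum_lD_lR^{\circ l}D_l,\qquad\sum_lD_l^2=I,\tag{1}$$
where $R^{\circ l}$ is the entrywise power. Let $\rho=\max_{i\ne j}|R_{ij}|$. Since $(R^2)_{ii}\le\|R\|$, for $l\ge3$ we have
$$\|R^{\circ l}-I\|\le\rho\max_i\sum_{j\ne i}R_{ij}^2\le\rho b.$$
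Evaluating the quadratic form of $\bar R-I$ gives
$$\|\bar R-I\|\le\big(\rho+(1-\rho)\|D_1\|^2\big)b.\tag{2}$$

The factor in (2) is at most one, and so is the derivative of $\log V$ with respect to $\log q$. Under the additional hypothesis, $\rho\le1-\lambda_1/B$ and $\kappa_j,q\in[\lambda_1,B]$. Both quantities are then at most some $\gamma<1$, by compactness and the nonlinearity of $\sigma$.

Let $D=\operatorname{diag}(V(\kappa_j))$ and $M=D^{-1/2}K^+D^{-1/2}$. The vector $\sqrt\nu D^{-1/2}\sigma(z)$ is centered and is a $C\|R\|^{1/2}$-Lipschitz function of a standard Gaussian vector. Each of its coordinates is $C$-Lipschitz. By F1 and F2, with the stated probability,
$$\|M-\bar R\|\le u(1+b),\qquad\max_j|M_{jj}-1|\le u.$$
This gives the first two assertions. It also gives $b^+\le(\gamma b+u(1+b)+u)/(1-u)$, which implies the third. ∎

**Lemma 2.** *For all $x>0$, $\Pr(\lambda^+\le x\lambda)\le(Cx)^{ck}$. Consequently $\mathbb E(\lambda/\lambda^+)^p\le C^p$ for $1\le p\le ck$.*

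*Proof.* Write $z=z'+\sqrt\lambda\,g$, with $z'\sim\mathcal N(0,K-\lambda I)$ independent of $g$. For a unit vector $w$ let
$$f=\langle w,\sigma(z)\rangle/\sqrt\lambda.\tag{3}$$
Its gradient in $g$ is $(w_j\sigma'(z_j))_j$. Given $z'$, the variable
$$\langle g,\nabla f\rangle-\Delta f=\sum_jw_j\big(g_j\sigma'(z_j)-\sqrt\lambda\,\sigma''(z_j)\big)$$
is a sum of independent centered terms, and its second moment is at most $C$. Let $\chi$ clip its argument to $[-t,t]$. Gaussian integration by parts gives
$$\mathbb E\big[\mathbf 1_{|f|<t}\|\nabla f\|^2\big]=\mathbb E\big[\chi(f)(\langle g,\nabla f\rangle-\Delta f)\big]\le Ct.$$

If $\|\nabla f\|^2<\delta^2/2$, then the indices with $|\sigma'(z_j)|\le\delta$ carry at least half of $\sum w_j^2$. By Markov's inequality and condition 3, this has probability at most $C\delta^c$. (Condition 3 is trivial for linear $\sigma$.) Taking $\delta=t^{1/4}$ gives
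$$\Pr(|f|\le t)\le Ct^{c}.\tag{4}$$
In particular, any $m'$ of the vectors $v_i=\sigma(z_i)/\sqrt\lambda$ are almost surely linearly independent.

Suppose $\lambda^+\le\nu t^2\lambda/2$. Then, for some set $S$ of at least $k/2$ indices, the bounded polytope $\{w:|\langle w,v_i\rangle|\le t,\ i\in S\}$ contains a unit vector. It therefore has a vertex of norm at least one. That vertex solves $\langle w,v_i\rangle=\pm t$ for $m'$ indices in $S$.

There are at most $4^k$ choices of $S$, these indices and the signs. Fix one and condition on the $m'$ vectors that determine the vertex. At least $k/4$ independent vectors remain in $S$, and (4) applies to each. The total probability is at most $4^k(Ct^c)^{k/4}$. This is the tail bound, and integrating it gives the moments. ∎

**Lemma 3.** *In the chaotic case there are $\delta_0,\lambda_0>0$ such that, if $\lambda\le\lambda_0$ and $\max_j\kappa_j\le q_*+\delta_0$, then $\lambda^+\ge(1+c)\lambda$ with probability at least $1-e^{-ck}$.*

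*Proof.* The function $\nu\mathbb E\sigma'(\sqrt\kappa g)^2$ equals $\nu>1$ at zero. For $0<\kappa\le q_*$ it strictly exceeds $V(\kappa)/\kappa\ge1$, by the Poincaré inequality and nonlinearity. So it is at least $1+4c$ on some interval $[0,q_*+\delta_0]$.

With $f$ as in (3), put
$$\tilde f=\mathbb E[f\mid z']+\sum_jw_j\sigma'(z_j')g_j.$$
The Poincaré inequality gives $\mathbb E(f-\tilde f)^2\le C\lambda$. Given $z'$, the variable $\tilde f$ is Gaussian with variance $\sum_jw_j^2\sigma'(z_j')^2\le1$. By F4, for every $A>0$,
$$\nu\,\mathbb E\min(f^2,A)\ge(1+4c)\,\mathbb E\min(g^2,A)-C\sqrt{A\lambda}.$$
Choose $A$ large and then $\lambda_0$ small, so that the right side is at least $1+2c$.

Now $\min(f^2,A)=\int_0^A\mathbf 1_{f^2>x}\,dx$, and each event $\{f^2>x\}$ is a disjoint union of two half-spaces in $\sigma(z)$. By F3, with probability at least $1-e^{-ck}$,
$$\frac\nu k\sum_i\min(\langle w,v_i\rangle^2,A)\ge1+c$$
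for all unit $w$ simultaneously. ∎

### A.2 Control at Every Depth

Define $U_t=(1+b_t)/\lambda_t$. For saturating $\sigma$ we have $\lambda_t\ge1/U_t$ and $\|K_t\|\le B^2U_t$.

**Lemma 4.** *In the chaotic case there are a constant $U_*$ and a time $t_0\le C\log2m'$ such that, for $t\ge t_0$ and integers $T\ge0$,*
$$\mathbb EU_t^{ck}\le C^{k},\qquad
\mathbb P(U_i>U_*\text{ for all }t\le i\le t+T)\le e^{-ck(T+1)}.$$

*Proof.* We first record a crude bound. In the notation of Lemma 1,
$$1+b^+\le2\|M\|\max_jM_{jj}^{-1},\qquad M_{jj}\ge\kappa_j^+/(\nu\kappa_j).$$
Apply F2 to $M$, and apply Lemma 2 both to $K$ and to each of its diagonal entries. Taking the maximum over $j$ costs a factor $(m')^{1/(ck)}\le C$. By Hölder's inequality,
$$\|U^+/U\|_{L^{ck}}\le C.\tag{5}$$

Next we find a constant block length $T_*$ such that, from any state,
$$U_{t+T_*}\le U_t/8+C\quad\text{with probability at least }1-e^{-ck}.\tag{6}$$
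All events below have failure probability $e^{-ck}$, and boundedly many are used.

By Lemma 2, each step satisfies $\lambda^+\ge x_0\lambda$ for a constant $x_0\in(0,1)$. The function $V$ is nondecreasing, and $V(\kappa)\le\kappa-c$ on $[q_*+\delta_0,B]$. So Lemma 1, with small $u$, keeps all diagonal entries below $q_*+\delta_0$ after a bounded number of steps. Lemma 3 then provides a constant $T_1$ such that, with $\lambda_1=x_0\lambda_0$,
$$\lambda_{t+i}\ge\min(16\lambda_t,\lambda_1)\qquad(T_1\le i\le T_*).$$

Let $\gamma'=(1+\gamma(\lambda_1))/2$. Choose $T_*=T_1+T_2$ with $2B(\gamma')^{T_2}/\lambda_1\le1/8$. Then choose $u$ so small that $(1+4u)^{T_*}\le2$ and $\gamma(\lambda_1)+4u\le\gamma'$. During the block, $1+b$ at most doubles. If $16\lambda_t\le\lambda_1$, this proves (6). Otherwise each of the last $T_2$ steps satisfies $1+b^+\le\gamma'(1+b)+1$. Since $1+b_t\le BU_t$, this again proves (6).

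Take $p=c'k$ with $c'$ small. By (5) and Cauchy–Schwarz, the failure event in (6) contributes at most $Ce^{-c/(2c')}U_t\le U_t/8$ to the conditional $L^p$ norm. Hence
$$\mathbb E[U_{t+T_*}^p\mid K_t]^{1/p}\le U_t/4+C.$$
Since $U_1=m'/\nu$, iteration and (5) give $\|U_t\|_{L^p}\le C$ for $t\ge t_0$.

For large $U_*$, the right side of the last display is at most $U_t/2$ whenever $U_t>U_*$. The probability of exceeding $U_*$ at each of the times $t,t+T_*,\dots,t+jT_*$ is therefore at most
$$2^{-pj}\,\mathbb EU_t^p/U_*^p\le2^{-p(j+1)}.\qquad∎$$

**Proposition 1.** *For $0<\eta\le1/2$ and $1\le p\le ck$,*
$$\mathbb P(\|K_d/q_d-I\|>\eta)\le e^{C\ell m'-ck\eta^2/\ell^2},\qquad\mathbb E(q_d/\lambda_d)^p\le e^{C\ell p}.$$

*Proof.* Let $a_t=\max_j|\log((K_t)_{jj}/q_t)|$. Then $a_1=b_1=0$ and
$$\|K_t/q_t-I\|\le e^{a_t}(1+b_t)-1.$$
When $\ell=d$, apply Lemma 1 in every layer with $u=\eta/(40d)$. The moment bound follows by iterating Lemma 2 and using $q_{t+1}\le\nu q_t$.

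When $\ell=1$, Lemma 4 gives the moments. For concentration we may assume $\eta\ge k^{-1/2}$. Enlarge $t_0$ so that $q_t\ge c$ for $t\ge t_0$, and set $\tau=\max(t_0,d-\lceil C'\log k\rceil)$. Except with probability $e^{-ck}$, we have $U_t\le U_*$ throughout $[\tau,d]$. On this event $a_t+b_t\le C$, and Lemma 1 applies with a fixed $\gamma<1$.

If $\tau=t_0$, then $a_\tau+b_\tau\le Ct_0\eta$ except with probability $e^{Cm'-ck\eta^2}$. This follows from Lemma 1 with $u=\eta/40$ when $t_0\eta\le1$, and from $a_\tau+b_\tau\le C$ otherwise. For either value of $\tau$, large $C_0$ and $C'$ thus give
$$\gamma^{d-\tau}(a_\tau+b_\tau)\le\eta/8.$$
Apply Lemma 1 at each time $t\in[\tau,d)$ with $u_t=\min(1/2,\,c\eta\gamma^{-(d-t)/2})$. Then
$$a_d+b_d\le\eta/8+C\sum_t\gamma^{d-1-t}u_t\le\eta/4.$$
The failure probabilities sum to at most $e^{Cm'-ck\eta^2}$. ∎

### A.3 From the Prior to the Posterior

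Rescale so that $q_d=1$, and put $N=mm'$. Let $\mu_K$ be the law of a matrix with independent $\mathcal N(0,K)$ rows. We have $F=\Pi W^*+F_0$, where $F_0$ is convex and symmetric, and membership in $F_0$ depends only on $\Pi W$. Put $z_0=\mu_I(F_0)>0$.

**Lemma 5.** *For every $K\succ0$, $\mu_K(F)\le\max(1,\lambda^{-1})^{n/2}z_0$. If $\|K-I\|\le1/2$, then*
$$\mu_K(F)\ge2^{-n/2}e^{-Y}z_0,\qquad\mathbb E_{\mu_K}\big[e^{\|\Pi W\|_F^2/8}\mid F\big]\le e^{2n+Y}.$$

*Proof.* With $\lambda'=\min(1,\lambda)$, F4 gives $\mu_K(F)\le\mu_{\lambda'I}(F_0)$. Comparing densities on the range of $\Pi$ bounds this by $(\lambda')^{-n/2}z_0$. In the same way,
$$\mu_K(F)\ge e^{-Y}\mu_K(F_0)\ge e^{-Y}\mu_{2I}(F_0)\ge e^{-Y}2^{-n/2}z_0.$$
Finally, the density of $\Pi W$ multiplied by $e^{\|\Pi W\|_F^2/8}$ is at most $6^{n/2}$ times its density under $\mu_{3I}$. Since $\mu_{3I}(F)\le z_0$, the conditional expectation is at most $12^{n/2}e^Y$. ∎

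The tolerance enters only through $z_0$, which cancels in Bayes' rule. If $k\ge C\ell^3(m'+n+Y)/\eta^2$, then Lemma 5, Cauchy–Schwarz and Proposition 1 give
$$\mathbb P(\|K_d-I\|>\eta\mid F)\le e^{C\ell(m'+n+Y)-ck\eta^2/\ell^2}\le e^{-c'k\eta^2/\ell^2}.\tag{7}$$

**Proof of part (i).** Condition on $F$ and on a value of $K_d$ with $\|K_d-I\|\le\eta\le1/2$. Gaussian regression gives
$$\Pi^\perp W=H\,\Pi W+\Sigma^{1/2}g,$$
where $\|H\|\le2\eta$, $\|\Sigma-I\|\le\eta$, and $g$ is standard Gaussian on the range of $\Pi^\perp$, independent of $\Pi W$.

By Lemma 5, $\|\Pi W\|_F^2\le16N$ except with probability $e^{-N}$. Since $N'\ge N/2$, it follows that $\|\Pi^\perp W-g\|_F\le C\eta\sqrt{N'}$ except with probability $Ce^{-cN}$.

The function $\|g-\Pi^\perp W^*\|_F$ is 1-Lipschitz and has second moment $N'L_{\rm ch}\ge N'$. By F1, $|\mathcal L_{\rm gen}/L_{\rm ch}-1|\le C\eta$ except with probability $Ce^{-c\eta^2N}$. Combine this with (7) and replace $\eta$ by a small constant multiple of it. ∎

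**Proof of part (ii).** Put $M=N+Y$ and $\omega^2=\ell^3m'/k$. We may assume $M\omega\le c$. Let $u=\|K_d-I\|$ and $\mathcal G=\{u\le1/64\}$. By (7), $\mathbb P(\mathcal G^c\mid F)\le C\omega^2$. By Proposition 1,
$$\mathbb P(u>x\omega\mid\mathcal G)\le Ce^{-cx^2}\qquad(x>0).\tag{8}$$

Because $\sigma$ is odd, the law of $K_d$ is invariant under conjugation by signed permutation matrices. Hence $\mathbb E[K_d\mid\mathcal G]=\bar qI$ for a scalar $\bar q$. The matrix $E=K_d/\bar q-I$ is centered given $\mathcal G$, and on $\mathcal G$,
$$\|E\|\le2\big(u+\mathbb E[u\mid\mathcal G]\big)\le1/16.$$
Rescale once more so that $\bar q=1$. This changes $Y$ by a factor of at most two.

Let $r_E=d\mu_{I+E}/d\mu_I$ and $T=N+\|W\|_F^2$. The linear term of $\log r_E$ is
$$l_E=\tfrac12(\operatorname{tr}WEW^\top-m\operatorname{tr}E).$$
We have $|l_E|\le\|E\|T/2$ and $|\log r_E-l_E|\le\|E\|^2T$. Therefore
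$$|r_E-1-l_E|\le2\|E\|^2T^2e^{\|E\|T}.$$

Under $\mu=\mu_I(\cdot\mid F)$, the component $\Pi^\perp W$ is standard Gaussian and independent of $\Pi W$. Lemma 5 thus gives $\mathbb E_\mu e^{T/8}\le e^{CM}$. By Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E_\mu[T^2e^{\|E\|T}]\le CM^2e^{CM\|E\|}.$$
Let $\bar r(W)=\mathbb E[r_E(W)\mid\mathcal G]$, averaging over $E$ at fixed $W$. The linear term averages to zero, so (8) gives $\mathbb E_\mu|\bar r-1|\le CM^2\omega^2$.

The law of $W$ given $F\cap\mathcal G$ has density proportional to $\bar r$ with respect to $\mu$. So the posterior law of $\Pi^\perp W$ is within $CM^2\omega^2$, in total variation, of a Gaussian law that does not depend on $\epsilon_{\rm train}$. The same holds for $\epsilon_{\rm train}=\infty$, and the triangle inequality finishes the proof. ∎

## Appendix B. Proof of Theorem 2

We work under the hypotheses of Theorem 2. Constants may now also depend on the fixed parameters of each statement. By Proposition 1, $\|K_t-q_*I\|\to0$ in probability at any time $t\ge C(\nu)\log m$. Define the set of matrices that behave like chance:
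$$\mathcal C_\eta=\big\{W:\ |\|W\|_F^2/m^2-q_*|\le\eta,\ \ |\langle W,W^*\rangle|\le\eta m^2\big\}.$$
Section B.1 bounds the prior mass outside $\mathcal C_\eta$. Section B.2 gives a matching lower bound near $W^*$. Section B.3 combines them.

### B.1 The Cost of Departing from Chance

**Proposition 2.** *For every fixed $\eta>0$, $\mathbb P(W\notin\mathcal C_\eta)\le m^{-(\theta-o(1))k}$.*

At this probability scale, small groups of columns can behave atypically. We delete them as they appear. For an index set $S$ chosen from the past, $K_{t+1}[S]$ is obtained from $K_t[S]$ by the same one-step rule. The next two lemmas concern positive definite matrices of size at most $m$ with diagonal at most $\nu$.

**Lemma 6.** *Fix $\delta'>0$ and suppose $\|K\|\le\Lambda$. For large $m$, except with probability $e^{-k\log^2m/2}$:*

1. *after deleting at most $C\Lambda\log^2m$ indices, every entry of $K^+-\Phi(K)$ is at most $\delta'$ in absolute value;*
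2. *$\|K^+-\Phi(K)\|_F\le C(\sqrt m+\Lambda\log^2m)$ and $\|K^+\|\le C\Lambda\log^2m$.*

*Proof.* Write $K^+=X^\top X$ with $X=\sqrt{\nu/k}\,\sigma(GK^{1/2})$ and $G$ standard Gaussian. Call $X$ typical if
$$\max_{i,j}|(X^\top X-\Phi(K))_{ij}|\le\delta'/2,\qquad\|X^\top X-\Phi(K)\|_F\le C\sqrt m,\qquad\|X\|^2\le C\Lambda.$$
This has probability at least $1/2$. The three conditions follow from Hoeffding's inequality, the bound $\mathbb E\|K^+-\Phi(K)\|_F^2\le\nu^2m^2/k$, and F2, respectively.

The map $G\mapsto X$ is $\sqrt{\nu\Lambda/k}$-Lipschitz in Frobenius norm. By F1, with the stated probability $X=X_0+\Delta$, where $X_0$ is typical and $\|\Delta\|_F^2\le\nu\Lambda\log^2m$.

The columns of $X$ and $X_0$ have norm at most $\sqrt\nu$. Deleting the columns on which $\Delta$ has norm above $\delta'/(4\sqrt\nu)$ proves the first assertion. The second follows from
$$\|X^\top X-X_0^\top X_0\|_F\le2\|X_0\|\|\Delta\|_F+\|\Delta\|_F^2.\qquad∎$$

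**Lemma 7.** *Fix $p\in(0,\theta)$. For each sufficiently small $\delta>0$ there is $\beta'\in(\beta,1)$ such that the following holds for large $m$. Suppose all entries of $K-q_*I$ are at most $\delta$ in absolute value, and $\|K\|\le\Lambda$. Then:*

1. *$|\Phi(K)_{ij}|\le\beta'|K_{ij}|$ for $i\ne j$;*
2. *there is a set $S$, determined by $K$ and $\Lambda$ and omitting at most $\|K\|_F^2/(\delta^2\Lambda)$ indices, such that $\zeta=\max(\beta',\|K^+[S]\|/\Lambda)$ satisfies $\mathbb E\zeta^{pk}\le1$.*

*Proof.* By (1), the first assertion holds with a factor $\beta+O(\delta)$.

Split the spectral decomposition as $K=K'+K''$, where $K'$ contains the eigenvalues above $\delta\Lambda$. Let $S=\{j:K'_{jj}\le\delta\}$. Since $\operatorname{tr}K'\le\|K\|_F^2/(\delta\Lambda)$, the number of omitted indices is as claimed.

Write $z=z'+z''$, with independent Gaussian summands of covariances $K'$ and $K''$. For $j\in S$, the variance of $z_j''$ is at least $q_*-2\delta$. The function $\sigma'$ is positive, even and decreasing on $[0,\infty)$. By F4, the odd function $y\mapsto\mathbb E\sigma(y+z_j'')$ therefore has Lipschitz constant at most
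$$a_\delta=\mathbb E\sigma'(\sqrt{q_*-2\delta}\,g).$$
Let $w$ be a unit vector supported on $S$. Apply F1 first to $z''$ and then to $z'$. This gives
$$\mathbb Ee^{t\langle w,\sigma(z)\rangle}\le e^{t^2(\delta+a_\delta^2)\Lambda/2}\qquad(t\in\mathbb R).$$

If a variable $f$ satisfies $\mathbb Ee^{tf}\le e^{t^2/2}$ for all $t$, then for $0\le u<1/2$,
$$\mathbb Ee^{uf^2}=\mathbb Ee^{\sqrt{2u}gf}\le(1-2u)^{-1/2}.$$
Chernoff's bound thus yields
$$\Pr\big(w^\top K^+w>\nu(\delta+a_\delta^2)\Lambda x\big)\le e^{-kh(x)}\qquad(x\ge1).$$

A $\delta$-net of the unit sphere has at most $(3/\delta)^m=e^{o(k)}$ points, and determines the operator norm up to a factor $(1-2\delta)^{-1}$. So we can choose $\beta'=\beta+O(\delta)$ such that the first assertion holds and
$$\Pr(\zeta>\beta'x)\le e^{o(k)-kh(x)}\qquad(x\ge1).$$
Since $p<\theta$, the function $p\log(\beta x)-h(x)$ is negative on $[1,\infty)$, and it tends to $-\infty$ linearly. Its supremum is therefore negative, and remains so with $\beta'$ in place of $\beta$ when $\delta$ is small. Integrating the tail gives $\mathbb E\zeta^{pk}\le e^{-ck+o(k)}$. ∎

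*Proof of Proposition 2.* Fix $p\in(0,\theta)$, $a\in(0,1/2)$, and $\delta\le\eta/4$ small enough for Lemma 7. Take $\delta$ also so small that $V$ is a contraction on $[q_*-\delta,q_*+\delta]$. In this proof, $\tilde O$ hides fixed powers of $\log m$.

*A well-conditioned starting point.* By Lemma 4, except with probability $m^{-\theta k}$, some $\tau\in[d-C(\nu)\log m,\ d-\log m]$ has $U_\tau\le U_*$. This interval lies beyond $t_0$ when $C_1$ is large. Condition on the history up to the first such $\tau$. We will use Lemma 6 in $O(\log m)$ layers, so its failure events are negligible.

The map $\Phi$ acts separately and continuously on each $2\times2$ principal submatrix. By (2) and the properties of $V$, its iterates converge to $q_*I$ uniformly on the compact set of $2\times2$ matrices with least eigenvalue at least $1/U_*$ and diagonal at most $\nu$.

Apply Lemma 6 for a sufficiently large constant number of layers, with a sufficiently small $\delta'$. By uniform continuity, we reach a time $t_1$ and a set $S_{t_1}$ such that $K_{t_1}[S_{t_1}]$ is entrywise within $\delta$ of $q_*I$. This submatrix has operator norm $\tilde O(1)$, and only $\tilde O(1)$ indices have been deleted.

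*Propagation.* Set $\Lambda_{t_1}=m^a$. We maintain two properties: $K_t[S_t]$ is entrywise within $\delta$ of $q_*I$, and $\|K_t[S_t]\|\le\Lambda_t$.

Apply Lemmas 6 and 7 to $K_t[S_t]$. Delete the indices omitted by either lemma to obtain $S_{t+1}$, and put
$$\Lambda_{t+1}=\max(m^a,\zeta_t\Lambda_t).$$
The second property is preserved by construction. The first is preserved for small $\delta'$, because $\Phi$ contracts every entry toward its value in $q_*I$. Stop if Lemma 6 fails or $\Lambda_t$ exceeds $m^{1-a}$.

If $\Lambda_t$ exceeds $m^{1-a}$, some product of consecutive $\zeta_i$ exceeds $m^{1-2a}$. By Lemma 7 and iterated conditioning, the $pk$-th moment of each such product is at most one. (Set $\zeta_i=1$ after stopping.) This event therefore has probability at most
$$C\log^2m\cdot m^{-(1-2a)pk}.\tag{9}$$

*Counting deletions.* Suppose the process reaches time $d$ without stopping. Let $f_t$ be the Frobenius norm of the off-diagonal part of $K_t[S_t]$. The two lemmas give
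$$f_{t+1}\le\beta'f_t+C(\sqrt m+\Lambda_t\log^2m).$$
Since $\Lambda_{t+1}\ge\beta'\Lambda_t$ and there are $O(\log m)$ steps, $f_t=\tilde O(\sqrt m+\Lambda_t)$. Each step therefore deletes
$$\tilde O(m/\Lambda_t+\Lambda_t)=\tilde O(m^{1-a})$$
indices. Using $\|K_d\|\le\|K_d[S_d]\|+\operatorname{tr}K_d[S_d^c]$, we obtain for large $m$
$$\|K_d\|\le m^{1-a/2},\qquad|\operatorname{tr}K_d/m-q_*|\le2\delta.$$

*The last layer.* Given such a $K_d$, apply F1 to $\|W\|_F$ and to $\langle W,W^*\rangle$. The probability that $W\notin\mathcal C_\eta$ is at most $Ce^{-cm^{1+a/2}}$. This is negligible compared with (9), because $k\le m^{1+o(1)}$. Finally let $p\uparrow\theta$ and $a\downarrow0$. ∎

### B.2 The Cost of Approximating the Ground Truth

**Proposition 3.** *For every fixed $\eta>0$, $\mathbb P(\|W-W^*\|_F\le2\eta m)\ge m^{-(\theta+o(1))k}$.*

*Proof.* We construct a law $\mathbb Q$ under which the event has probability $1-o(1)$, and for which
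$${\rm KL}(\mathbb Q\|\mathbb P)\le(\theta+o(1))k\log m.$$
The proposition then follows from F5. Write $Z_{t+1}=G_{t+1}X_t$, where $G_{t+1}$ is standard Gaussian under $\mathbb P$. We alter the conditional laws of the last $O(\log m)$ matrices. Their relative entropies add by the chain rule.

*Quantization.* The columns of $W^*$ lie in a ball of radius $O(\sqrt m)$ in a subspace of bounded dimension. Choose a bounded number of vectors $u_1,\dots,u_J$ in this ball, and labels $\iota_j\in\{1,\dots,J\}$, such that column $j$ is within $\eta\sqrt m$ of $u_{\iota_j}$.

Define $\varsigma_p\in\{\pm1\}^m$ by $\varsigma_p(j)=1$ if and only if $\iota_j\ge p$. Put $v_1=(u_1+u_J)/2$, and $v_p=(u_p-u_{p-1})/2$ for $p\ge2$. The matrix
$$W'=\sum_{p=1}^Jv_p\varsigma_p^\top$$
has columns $u_{\iota_j}$, so $\|W'-W^*\|_F\le\eta m$.

*Seeding.* Let $x$ attain the minimum defining $\theta$, and put $\Gamma=\sqrt{\beta x}>1$. Let $T$ be the largest integer with $\Gamma^T\le\sqrt m(\log m)^{-1/4}$, and let $\tau=d-T-3$. Leave the first $\tau$ layers unchanged.

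With probability $1-o(1)$, the matrix $K=X_\tau^\top X_\tau$ is within a deterministic $o(1)$ of $q_*I$ in operator norm. If this fails, make no alterations. Otherwise let $e_0$ be the unit vector along $X_\tau K^{-1}\iota$. Then
$$X_\tau^\top e_0=\phi\,\iota,\qquad\phi=(\iota^\top K^{-1}\iota)^{-1/2}\asymp m^{-1/2}.$$

*Amplification.* For $i=0,\dots,T-1$, give $\xi=G_{\tau+i+1}e_i$ the law $\mathcal N(0,xI_k)$. Leave the components orthogonal to $e_i$ unchanged, and set $e_{i+1}=\xi/\|\xi\|$. The relative entropy of these layers is
$$Tkh(x)=(\theta+o(1))k\log m.$$

Fix a column $j$. Let $\kappa_i$ be its squared norm in $X_{\tau+i}$, and $\phi_i$ its inner product with $e_i$. Its next preactivation is
$$z=\phi_i\xi+\sqrt{\kappa_i-\phi_i^2}\,g,$$
whose coordinates have variance $\tilde\kappa_i=\kappa_i+(x-1)\phi_i^2$. Therefore
$$\phi_{i+1}=\frac{\sqrt{xk}}{\|\xi\|}\cdot\frac{\sqrt\nu}{k}\sum_{l=1}^k\frac{\xi_l}{\sqrt x}\sigma(z_l).$$
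By integration by parts, the second factor has conditional mean $\sqrt{\nu x}\,\phi_i\,\mathbb E\sigma'(\sqrt{\tilde\kappa_i}g)$. Its conditional variance is $O(1/k)$. Likewise, $\kappa_{i+1}$ has conditional mean $V(\tilde\kappa_i)$ and variance $O(1/k)$.

Put $\delta_m=(m/k)^{1/4}$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ the following hold for every $i<T$:

- the first factor is within $k^{-1/3}$ of one;
- the second factor is within $\delta_m\Gamma^{i/2}m^{-1/2}$ of its conditional mean;
- $|\kappa_{i+1}-V(\tilde\kappa_i)|\le k^{-1/3}$.

Let $\bar\phi_i=\Gamma^i\phi\,\iota_j$, and note that $\sum_{i\le T}\bar\phi_i^2=o(1)$. As long as $|\phi_i|\le2\bar\phi_i$, the contraction of $V$ near $q_*$ gives, for some $\gamma<1$,
$$|\kappa_{i+1}-q_*|\le\gamma|\kappa_i-q_*|+C\bar\phi_i^2+k^{-1/3}.$$
Hence the deviations $|\tilde\kappa_i-q_*|$ sum to $o(1)$ over these steps. Moreover,
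$$\Big|\frac{\phi_{i+1}}{\bar\phi_{i+1}}-\frac{\phi_i}{\bar\phi_i}\Big|\le C\big(|\tilde\kappa_i-q_*|+k^{-1/3}+\delta_m\Gamma^{-i/2}\big).$$
These increments also sum to $o(1)$. By induction, $\phi_T=(1+o(1))\bar\phi_T$ and $\kappa_T=q_*+o(1)$.

Thus $w=e_T/(\Gamma^T\phi)$ satisfies $\|w\|^2=O(\sqrt{\log m})$, and its inner product with column $j$ of $X_{d-3}$ is $\iota_j+o(1)$. Here and below, $o(1)$ holds in $\mathbb Q$-probability, at a rate that does not depend on $j$.

*Decoding.* Put $\omega=\log\log m$ and $\psi(y)=\mathbb E\tanh(y+\sqrt{q_*}g)$. The function $\psi$ is strictly increasing.

Shift half the rows of $G_{d-2}$ by $w$ and the other half by $\omega w$. This costs $O(k\omega^2\sqrt{\log m})=o(k\log m)$. In column $j$, the average activations over the two halves are $\psi(\iota_j)+o(1)$ and $1+o(1)$. These averages are the inner products of column $j$ of $X_{d-2}$ with two deterministic vectors $w_1,w_2$ of bounded norm.

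Divide the rows of $G_{d-1}$ into $J$ nearly equal blocks. Shift the rows in block $p$ by $\omega(w_1-\psi(p-\tfrac12)w_2)$, at cost $O(k\omega^2)$. Each activation in block $p$ and column $j$ is then $\varsigma_p(j)+o(1)$. Let $f_p$ be the unit vector along the indicator of block $p$. Since the activations are bounded,
$$X_{d-1}=\sum_pr_pf_p\varsigma_p^\top+\Delta,\qquad\|\Delta\|_F^2=o(m),$$
with deterministic $r_p\asymp1$.

Finally, give the vectors $G_df_p$ the independent laws $\mathcal N(v_p/r_p,\omega^{-2}I_m)$, leaving the other components unchanged. This costs $O(m\log\omega)$. The main term of $W=G_dX_{d-1}$ is within $o(m)$ of $W'$. Given the past, the remainder satisfies
$$\mathbb E\|G_d\Delta\|_F^2\le Cm\|\Delta\|_F^2=o(m^2).$$
So $\|W-W^*\|_F\le2\eta m$ with $\mathbb Q$-probability $1-o(1)$. ∎

### B.3 Comparing the Two Ways to Fit

Write $\epsilon=\epsilon_{\rm train}$ and $\Psi=\Psi(\epsilon)$. If $q\to q_*$ and $\|y\|^2/n\to s^2$, then
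$$\Pr(\|\sqrt q\,g-y\|^2<n\epsilon)=e^{-n(\Psi+o(1))}.\tag{10}$$
Indeed, rotate $y$ to a constant vector and apply Cramér's theorem to $(\sqrt{q_*}g_i-s)^2$. Small changes in $q$ and $s$ can be absorbed into $\epsilon$, by scaling and the triangle inequality. The function $\Psi$ is continuous, being convex and finite on $(0,\infty)$.

The following statements hold with probability $1-o(1)$ over the measurements. We have $\|y\|^2/n\to s^2$. Since $n=o(m^2)$, F2 shows that the Gram matrix of the $A_i$ is $I_n+o(1)$ in operator norm. So every $W\in F$ has $\|\Pi(W-W^*)\|_F^2\le2n\epsilon$, and
$$\mathcal L_{\rm gen}(W)=(1+o(1))\|W-W^*\|_F^2/m^2+o(1).\tag{11}$$

**Below the threshold.** With prior probability $1-o(1)$, the conditional covariance of the $n$ predictions given $K_d$ is $q_*I_n+o(1)$. Comparing Gaussian densities and using (10) gives
$$\mathbb P(F)\ge e^{-n(\Psi+o(1))}=m^{-(\alpha\Psi+o(1))k}.$$
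If $\alpha\Psi<\theta$, Proposition 2 gives $\mathbb P(\mathcal C_\eta^c\mid F)\to0$ for every $\eta>0$. By (11), this proves part (i).

**Above the threshold.** Each fixed $W$ with $\|W-W^*\|_F^2\le\epsilon m^2/2$ fits with probability $1-o(1)$, uniformly in $W$. By Markov's inequality, at least half the prior mass of this ball fits. Proposition 3 gives
$$\mathbb P(F)\ge m^{-(\theta+o(1))k}.\tag{12}$$

Fix $W\in\mathcal C_\eta$ and condition on $y$. Over the remaining randomness of the measurements, the predictions of $W$ are Gaussian with mean $O(\eta)y$ and covariance $(q_*+O(\eta))I_n$. Suppose $\alpha\Psi>\theta$. For small fixed $\eta$, (10), Fubini's theorem and Markov's inequality give
$$\mathbb P(F\cap\mathcal C_\eta)\le m^{-(\theta+c)k}.\tag{13}$$

Now fix $\eta'>0$ and let $\mathcal D=\{W:\|W-W^*\|_F^2\ge(\epsilon+\eta')m^2\}$. The training loss of a fixed $W$ is distributed as $\|W-W^*\|_F^2\chi_n^2/(m^2n)$. So each $W\in\mathcal D$ fits with probability at most $e^{-cn}$. Proposition 2 and Markov's inequality give
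$$\mathbb P(F\cap\mathcal D\cap\mathcal C_\eta^c)\le e^{-cn/2}\,m^{-(\theta-o(1))k}.\tag{14}$$
Both (13) and (14) are negligible compared with (12). Thus $\mathbb P(\mathcal D\mid F)\to0$, and (11) proves part (ii). ∎

## Appendix C. Auxiliary Results

F1–F3 can be found in Boucheron et al. (2013) and Vershynin (2018).

**F1 (Gaussian concentration).** If $f$ is $L$-Lipschitz, then $\mathbb Ee^{t(f(g)-\mathbb Ef)}\le e^{t^2L^2/2}$ for all $t$. Also $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$, with equality only for affine $f$. The distance from $g$ to a set of Gaussian measure at least $1/2$ exceeds $x$ with probability at most $e^{-x^2/2}$.

**F2 (Sample covariance).** Let $v_1,\dots,v_k\in\mathbb R^D$ be i.i.d. with $\mathbb Ee^{\langle w,v_1\rangle}\le e^{\Lambda\|w\|^2/2}$ for all $w$. With absolute constants $C,c$, for every $u>0$,
$$\Pr\Big(\Big\|\frac1k\sum_iv_iv_i^\top-\mathbb Ev_1v_1^\top\Big\|>u\Lambda\Big)\le e^{CD-ck\min(u,u^2)}.$$

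**F3 (Uniform law for half-spaces).** For $k$ i.i.d. points in $\mathbb R^D$, with probability at least $1-e^{-2ku^2}$, the empirical measure of every half-space is within $C\sqrt{D/k}+u$ of its probability.

**F4 (Gaussian measure of symmetric convex sets).** Let $\mathcal S$ be convex and symmetric, and let $z\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Then $\Pr(z\in\mathcal S)$ is nonincreasing in $\Sigma$ in the positive semidefinite order, and
$$e^{-v^\top\Sigma^{-1}v/2}\Pr(z\in\mathcal S)\le\Pr(z\in v+\mathcal S)\le\Pr(z\in\mathcal S).$$
The monotonicity and the upper bound are due to Anderson (1955). The lower bound follows by shifting the density and averaging over $\pm z$.

**F5 (Change of measure).** For every event $E$,
$$\mathbb Q(E)\log\frac1{\mathbb P(E)}\le{\rm KL}(\mathbb Q\|\mathbb P)+\log2.$$
This follows from the data processing inequality applied to the indicator of $E$.
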